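# Predictive Deterrence: When Is It Optimal to Eliminate Crime?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policymaker who commits to her patrols can deter all crime, but she then makes no arrests and has no data with which to target those patrols. I solve the commitment problem in the two-state predictive enforcement model of Che, Kim, and Mierendorff, for a policymaker who minimizes long-run average loss, keeps her data private, and can post warnings. Eliminating crime is optimal if and only if it costs no more than doing nothing and a closed-form index is at most one. The index does not involve the rate of crime opportunities. When it exceeds one and enforcement is worthwhile, an optimal policy follows each arrest with an announced crackdown, then an unannounced sting, and then light monitoring mixed with bluffs. For some parameters, this policy produces arbitrarily many times the crime of the model's equilibria without commitment.

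**Keywords:** Data-driven enforcement, commitment, inspection games, information design, bandit with a changing state

## 1 Introduction

For offenses such as drug dealing, illegal gambling, and housing code violations, an enforcement agency learns mostly from the violators it catches. Its forecasts therefore need two inputs: enforcement and crime. If the agency deters everyone, a dangerous neighborhood and a safe one leave the same empty record.

Che, Kim, and Mierendorff (2023), henceforth CKM, study the first input. Their policymaker (PM) patrols a neighborhood whose hidden crime condition changes over time, and she learns about it only through detections. She cannot commit, and CKM remark that with commitment she could eliminate crime. This paper asks whether she would want to.

In the classical inspection game she would: an inspector who commits induces legal behavior. CKM's model might seem to be no different, because all criminals are deterred by the same enforcement probability $\hat y$. But deterrence is needed only when crime opportunities exist. A PM without data must pay for it all the time.

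I let the PM commit to patrols and to warnings, both contingent on her data. Criminals know her policy but do not see the data. There are three main findings.

First, there is an exact test. Let $c$ be the cost of enforcement, $\pi_0$ the long-run probability of the high-crime state, and $\rho_L$ the rate at which a safe neighborhood turns dangerous. Suppose that eliminating crime is cheaper than doing nothing. Then it is optimal if and only if

$$\theta:=\frac{c\,\hat y\,(1-\pi_0)}{(1-\hat y)\,\rho_L}\le 1. \tag{1}$$

The rate of crime opportunities does not appear. When $\theta>1$, the PM keeps some crime alive however much crime an unpoliced neighborhood would produce.

Second, I find an optimal policy for all parameters. When data are worth collecting, it is a cycle with two belief cutoffs, determined by two explicit equations. Warnings are posted at the highest and lowest forecasts, and never in between.

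Third, the optimal policy can raise crime. For suitable parameters, both attempted and successful crime exceed their levels in all three of CKM's regimes by an arbitrarily large factor.

The reason to tolerate crime does not rest on warnings or on secrecy. It survives the removal of either one, under stronger conditions than $\theta>1$. For an arbitrary finite hidden Markov chain, I give a sufficient condition for tolerating crime in terms of the autocovariance of crime opportunities.

**Related Literature.** The environment is CKM's, as is the device of holding the belief fixed through partial enforcement. Their revised paper (Che, Kim, and Mierendorff, 2026) stresses that the wish to explore substitutes for commitment. To my knowledge, the commitment problem itself has not been solved.

Commitment in inspection games goes back to Maschler (1966); see Avenhaus, von Stengel, and Zamir (2002) and von Stengel (2016). In the tradition of Becker (1968), surveyed by Polinsky and Shavell (2000), some crime is optimal because certain offenders are too costly to deter. Here offenders are identical, and crime is tolerated for the information it yields.

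The static use of warnings is known. Lazear (2006) and Eeckhout, Persico, and Todd (2010) study announced enforcement. Xu, Rabinovich, Dughmi, and Tambe (2015) and Hernández and Neeman (2022) show how persuasion in the sense of Kamenica and Gentzkow (2011) stretches an enforcement budget, and Lemma 1 below uses their logic. Ichihashi (2023) studies the design of the enforcer's information. These papers do not study forecasts produced by the crimes that go undeterred.

In Kremer, Mansour, and Perry (2014) and Che and Hörner (2018), a designer induces agents to explore by pooling bad recommendations with good ones. Here the explorers are the designer's adversaries, so the good recommendations are what she pays for. Dilmé and Garrett (2019) obtain a temporary fall in crime after an arrest, through switching costs and without commitment. Varas, Marinovic, and Skrzypacz (2020) study inspections that supply both incentives and information, but there an inspection reveals quality directly. Finally, the idea that a fully successful system destroys its own source of information recalls Grossman and Stiglitz (1980).

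## 2 Preliminaries

### 2.1 Setup

The hidden state of a neighborhood switches from $L$ to $H$ at rate $\rho_L>0$, and back at rate $\rho_H>0$. Let $\rho:=\rho_L+\rho_H$ and $\pi_0:=\rho_L/\rho$. The state starts from its stationary distribution. Crime opportunities arrive at rate $\lambda>0$ in state $H$ and never in state $L$.

Each opportunity goes to a new criminal at a uniformly random site in the neighborhood. An attempt at a patrolled site ends in an arrest and does no harm. An attempt elsewhere is unobserved and costs society 1. Patrolling a fraction $y$ of the sites costs $cy$ per unit of time, with $c>0$.

A criminal is willing to offend if he thinks his site is patrolled with probability at most $\hat y\in(0,1)$. He is willing to abstain if that probability is at least $\hat y$. Write

$$k:=\frac{1-\hat y}{\hat y},\qquad\text{so that}\qquad \theta k=\frac{c(1-\pi_0)}{\rho_L}.$$

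**Policies.** The PM can post a warning at any site. At each time she chooses:

- $y_t\in[0,1]$, the fraction of sites patrolled;
- $s_t\in[0,y_t]$, the fraction patrolled without a warning (*stings*);
- $n_t\in[0,1-y_t]$, the fraction with neither patrol nor warning.

Warnings at unpatrolled sites are *bluffs*. A **policy** is a process $(y_t,s_t,n_t)$ that is predictable with respect to past arrests and an independent randomization device. The pair $(y_t,s_t)$ is its **plan**.

A warning is a recommendation to abstain, and its absence is a recommendation to offend. Two messages suffice, since richer messages can be merged according to the action they induce. In particular, an outcome of CKM in which criminals offend with probability $x$ corresponds to $s=xy$ and $n=x(1-y)$.

**Prediction.** Let $p_t$ be the PM's belief that the state is $H$. Arrests have intensity $\lambda p_ts_t$, and each one moves the belief to 1. Between arrests,

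$$\dot p=h(p)-\lambda s\,p(1-p),\qquad h(p):=\rho(\pi_0-p). \tag{2}$$

The drift at $s=1$ factors as

$$f(p):=h(p)-\lambda p(1-p)=-\lambda(p-\pi_1)(\pi_2-p),$$

where $0<\pi_1<\pi_0<1<\pi_2$ and $\pi_1+\pi_2=1+\rho/\lambda$. At $p\in(\pi_1,\pi_0)$, the sting level $z(p):=h(p)/[\lambda p(1-p)]\in(0,1)$ keeps the belief constant until the next arrest.

**PM's payoff.** Write $\langle X\rangle:=\lim_{t\to\infty}t^{-1}\mathbb E\int_0^tX_{t'}\,dt'$. I consider policies for which the following averages exist:

$$Y:=\langle y\rangle,\qquad Q:=\langle py\rangle,\qquad A:=\lambda\langle ps\rangle,\qquad D:=\lambda\langle pn\rangle.$$

Thus $Y$ is average enforcement and $Q/\pi_0$ is average enforcement in state $H$. The arrest rate is $A$, and the rate of successful crime is $D$. The PM minimizes

$$\mathcal L:=cY+D.$$

For stationary outcomes, $\mathcal L$ is proportional to the expected discounted loss at any discount rate.

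**Obedience.** As in CKM, a criminal sees neither the data nor the date. He uses long-run frequencies, conditional on having an opportunity. He also sees whether his site carries a warning.

Unwarned opportunities arrive at rate $A+D$, and the patrolled ones among them at rate $A$. Warned opportunities arrive at rate $\lambda\pi_0-A-D$, and the patrolled ones among them at rate $\lambda Q-A$. A policy is therefore **obedient** if

$$A\le\hat y(A+D)\qquad\text{and}\qquad \lambda Q-A\ge\hat y(\lambda\pi_0-A-D). \tag{3}$$

An **optimal** policy minimizes $\mathcal L$ among obedient policies.

### 2.2 Alternative enforcement regimes

**Eradication.** The PM sets $y=\hat y$ and warns everywhere. There is no crime, and the loss is $c\hat y$.

**Abandonment.** The PM neither patrols nor warns. The loss is $\lambda\pi_0$.

**Cycles.** For $(a,b)\in\mathcal R:=(\pi_1,\pi_0)\times(\pi_0,1)$, the **$(a,b)$-cycle** is the following plan.

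| Belief | Phase | Patrols $y$ | Stings $s$ |
|---|---|---|---|
| $p>b$ | crackdown | $1$ | $0$ |
| $a<p\le b$ | sting | $1$ | $1$ |
| $p=a$ | monitoring | $z(a)$ | $z(a)$ |

The belief never falls below $a$, and every arrest restarts the cycle. The crackdown lasts

$$T(b):=\frac1\rho\log\frac{1-\pi_0}{b-\pi_0}.$$

Let $Q(a,b)$ be the cycle's value of $Q$. It is computed in Lemma 3.

## 3 Commitment

### 3.1 Optimal Predictive Deterrence

The first lemma gives the price of an arrest.

**Lemma 1.** *A policy is obedient if and only if*

$$D\ge kA+\lambda\,(\pi_0-Q/\hat y)^+. \tag{4}$$

*Every plan with $Q\le\hat y\pi_0$ can be completed to a policy for which (4) holds with equality.*

*Proof.* The two inequalities in (3) rearrange to $D\ge kA$ and $D\ge kA+\lambda(\pi_0-Q/\hat y)$. For the second claim, set $n_t=\beta(1-y_t)$, so that $D=\beta\lambda(\pi_0-Q)$. Since $A\le\lambda Q$, the right side of (4) is at most $\lambda(\pi_0-Q)$. Hence some $\beta\in[0,1]$ gives equality. □

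Criminals walk into a sting only if enough of them get away, so each arrest costs $k$ successful crimes. From now on, plans with $Q\le\hat y\pi_0$ are completed as in this proof. Lemma 1 implies that every obedient policy satisfies

$$\mathcal L\ge\mu\hat y\pi_0-(\mu Q-cY-kA)\qquad\text{for all }\mu\in[0,\lambda/\hat y]. \tag{5}$$

The second lemma bounds what an arrest can buy. Let $m(t):=\pi_0+(1-\pi_0)e^{-\rho t}$ be the belief at time $t$ after an arrest if nothing more is learned.

**Lemma 2.** *For every plan and every $\mu\in[0,c/\pi_0]$,*

$$\mu Q-cY\le A\int_0^\infty(\mu m(t)-c)^+dt\le\theta kA.$$

*Proof.* Before the first arrest, $p\le\pi_0$, so $(\mu p-c)y\le0$. Afterward, (2) gives $p\le m(t)$, where $t$ is the time since the last arrest. Each arrest therefore adds at most $\int_0^\infty(\mu m-c)^+dt$ to the time integral of $(\mu p-c)y$. Averaging gives the first inequality. The integral is largest at $\mu=c/\pi_0$, where it equals $c(1-\pi_0)/\rho_L=\theta k$. □

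If $A=D=0$, the two lemmas give $Y\ge Q/\pi_0\ge\hat y$. So eradication is the cheapest way to have no crime.

To state the main result, let $\eta:=\pi_1/(\pi_2-\pi_1)$ and define

$$\begin{aligned}
\psi(p)&:=p^2(1-p)\,(p-\pi_1)^{-2-\eta}(\pi_2-p)^{\eta-1},\\
\chi(b)&:=(b-\pi_1)^{-1-\eta}(\pi_2-b)^{\eta}\int_b^1T(p)\,dp,\\
\mu(a,b)&:=\frac ca-\frac{c}{\psi(a)}\int_a^b\frac{\psi(p)}{p^2}\,dp.
\end{aligned}$$

**Theorem 1.** *Whenever $\theta>1$, there is a threshold $\Lambda_0\in(c\hat y,\,c\hat y/\pi_0)$, independent of $\lambda$, that separates the last two of the following cases.*

*Case 1: If $\theta\le1$, the minimal loss is $\min\{c\hat y,\lambda\pi_0\}$. It is attained by eradication or abandonment.*

*Case 2: If $\theta>1$ and $\lambda\le\Lambda_0$, abandonment is optimal.*

*Case 3: If $\theta>1$ and $\lambda>\Lambda_0$, the system*

$$k\,\psi(a)=c\,\chi(b),\qquad \max\left\{\frac{Q(a,b)}{\hat y\pi_0},\ \frac{\hat y\,\mu(a,b)}{\lambda}\right\}=1 \tag{6}$$

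*has a unique solution in $\mathcal R$, and the corresponding cycle is optimal. All optimal policies have the same $(Y,Q,A,D)$, with $A>0$ and $D>0$.*

*In particular, eradication is optimal if and only if $\lambda\pi_0\ge c\hat y$ and $\theta\le1$.*

*Proof.* See Appendix A. □

**Case 1: data are not worth their price.** An arrest costs $k$. Holding enforcement in state $H$ fixed, it saves at most $\theta k$ in patrol costs. This case arises when conditions change quickly, patrols are cheap, or criminals are easily deterred.

**Case 2: opportunities are rare.** Data would make enforcement cheaper, but not cheap enough. Note that $\Lambda_0<c\hat y/\pi_0$. Some neighborhoods that would be abandoned without prediction are policed with it.

**Case 3: crime is a source of data.** Just after an arrest, the PM is nearly sure that the state is $H$. Another arrest would cost $k$ and teach her little, so she announces her patrols and crime stops.

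The lull tells her nothing, and her information decays. At belief $b$ she withdraws the warnings but keeps the patrols. Criminals resume offending, and all of them are caught.

If no one is caught for long enough, she concludes that the neighborhood is probably safe and scales back. The bluffs and the successful crimes are both placed in this last phase. They occur at unpatrolled sites, and leaving sites unpatrolled sacrifices the least deterrence when the belief is lowest.

**Remark 1 (Strict incentives).** The result does not depend on how indifferent criminals behave. A cycle has $A<\lambda Q$, so $\beta<1$ in Lemma 1. Raising $\beta$ slightly makes both inequalities in (3) strict. It leaves patrols and data unchanged, and its cost is arbitrarily small.

### 3.2 Comparison with Benchmarks

The solution simplifies when opportunities are abundant. Let $M(T):=\int_0^Tm(t)\,dt$.

**Proposition 1.** *Suppose $\theta>1$, and let $T^*$ be the unique positive solution of*

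$$c\left(\frac{M(T)}{m(T)}-T\right)=k. \tag{7}$$

*As $\lambda\to\infty$, optimal policies satisfy*

$$\mathcal L\to\frac{c\hat y\pi_0}{m(T^*)}<c\hat y,\qquad A\to\frac{\hat y\pi_0}{M(T^*)},\qquad D\to\frac{(1-\hat y)\pi_0}{M(T^*)}.$$

*Proof.* See Appendix B. □

The gain can be large. With $c=\rho=1$, $\pi_0=0.1$, and $\hat y=1/2$, one finds $T^*\approx1.32$. The limiting loss is about $0.15$, against $0.5$ under eradication.

If one next lets $\rho\to0$ with $\pi_0$ fixed, expanding (7) gives $T^*\sim\sqrt{2k/(c\rho_H)}$. The limits in Proposition 1 then satisfy

$$D\sim\pi_0\sqrt{c\rho_H\,\hat y(1-\hat y)/2},\qquad \mathcal L-c\hat y\pi_0\sim2D.$$

Here $c\hat y\pi_0$ is the loss of a PM who observes the state. Asymptotically, half of the cost of not observing it is crime and half is wasted patrol. Crime is thus rare in a slowly changing world and absent in a rapidly changing one. It peaks in between.

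Now compare the optimum with CKM's three regimes without commitment or warnings: non-predictive (NP), greedy predictive (GP), and optimal predictive (OP) enforcement.

**Proposition 2.** *Suppose $c<\rho_L$, and fix $K>0$. For every $\hat y$ close enough to 1 and all sufficiently large $\lambda$, attempted crime and successful crime under an optimal policy each exceed $K$ times their long-run levels in any equilibrium of NP, GP, or OP.*

*Proof.* Let $\Lambda^+:=c(\rho-c)/(\rho_L-c)$. CKM (2023, Theorem 1, Proposition 1, and equation (25)) show that if criminals offend with probability $x$ and $\lambda x\ge\Lambda^+$, all three regimes enforce fully in the long run. No criminal would then offend. Hence every equilibrium has $\lambda x<\Lambda^+$.

For $\lambda>\Lambda^+$, this forces $x<1$, so criminals face enforcement of at least $\hat y$. Attempted crime is therefore at most $\pi_0\Lambda^+$, and successful crime is at most $(1-\hat y)\pi_0\Lambda^+$.

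By Proposition 1, the corresponding limits under commitment are $\pi_0/M(T^*)$ and $(1-\hat y)\pi_0/M(T^*)$. As $\hat y\to1$, we have $\theta\to\infty$ and $k\to0$, so $T^*\to0$. It suffices to take $\hat y$ such that $1/M(T^*)>K\Lambda^+$. □

Without commitment, crime settles at the level that makes the PM willing to enforce. With commitment, it reflects her demand for data. When criminals tolerate a high risk of arrest, data are cheap and she buys a great deal.

## 4 Other Information Structures

### 4.1 No warnings

Suppose the PM can commit to patrols but cannot communicate. As in CKM, criminals then offend with a constant probability $x$.

**Proposition 3.** *If $(1-\hat y)\theta>1$, there are a cutoff patrol policy and an equilibrium response $x\in(0,1)$ whose loss is strictly below $c\hat y$.*

*Proof.* See Appendix C.1. □

### 4.2 Public data

Restore the warnings, but let criminals observe the data and the current values of $(y_t,s_t,n_t)$. They still do not see which sites are patrolled. Obedience must now hold at each instant.

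**Proposition 4.** *Suppose the data are public. If $\hat y\theta\le1$, the minimal loss is $\min\{c\hat y,\lambda\pi_0\}$ for every $\lambda$. If $\hat y\theta>1$, a strictly smaller loss is attainable for all $\lambda$ near $c\hat y/\pi_0$.*

*Proof.* See Appendix C.2. □

With commitment, prediction can thus be valuable even when criminals share the PM's forecast.

### 4.3 General crime conditions

Return to private data. Let the state be any stationary, irreducible, finite Markov chain $X_t$, with opportunity rates $\lambda(X_t)\ge0$ of mean $\bar\lambda>0$. Define

$$\Gamma:=\frac1{\bar\lambda^2}\int_0^\infty\operatorname{Cov}\big(\lambda(X_0),\lambda(X_t)\big)\,dt.$$

The quantity $\bar\lambda\Gamma$ is the expected number of excess opportunities that follow a given one, a measure of "near repeats." In the baseline model, $c\Gamma/k=\theta$.

**Proposition 5.** *(i) If $c\Gamma>k$, eradication is not optimal.*

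*(ii) Suppose there are two states, with rates $\lambda_H>\lambda_L\ge0$. Then eradication is optimal if and only if $\bar\lambda\ge c\hat y$ and $c\Gamma\le k$.*

*Proof.* See Appendix C.3. □

The exact test therefore does not require arrests to be conclusive evidence. I do not claim a converse to (i) for three or more states.

## 5 Conclusion

When forecasts are built from arrests, deterrence uses up the information that makes it cheap. In CKM's model with commitment and warnings, an arrest costs $k$ successful crimes and saves at most $c(1-\pi_0)/\rho_L$ in patrols. Among neighborhoods where eradication beats doing nothing, comparing these two numbers decides whether crime should be eliminated. The analysis assumes identical criminals and no source of information other than arrests, so it applies most directly to offenses that no victim reports.

## A Proof of Theorem 1

The approach is to show that every cycle maximizes $\mu Q-cY-\kappa A$ for some prices $(\mu,\kappa)$, and then to select the cycle whose prices make (5) tight.

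### A.1 Preliminary Results

In the sting phase, arrests have hazard rate $\lambda p$. The probability of reaching $p\in[a,b]$ without an arrest is

$$\sigma(p):=\exp\left(-\int_p^b\frac{\lambda q}{|f(q)|}\,dq\right)=\left(\frac{p-\pi_1}{b-\pi_1}\right)^{\eta}\left(\frac{\pi_2-b}{\pi_2-p}\right)^{1+\eta}.$$

In the monitoring phase, the hazard rate is $\lambda az(a)=h(a)/(1-a)$. The expected times per cycle in these two phases are therefore

$$\tau_2:=\int_a^b\frac{\sigma(p)}{|f(p)|}\,dp\le\frac1{\lambda a},\qquad \tau_3:=\frac{\sigma(a)(1-a)}{h(a)}.$$

Let $\tau:=T(b)+\tau_2+\tau_3$.

**Lemma 3.** *The $(a,b)$-cycle has*

$$A=1/\tau,\qquad 1-Y=(1-z(a))\,\tau_3/\tau,\qquad Q=\pi_0-a(1-Y). \tag{8}$$

*Moreover, $Q\to\pi_0$ if $b\downarrow\pi_0$ while $a$ converges in $(\pi_1,\pi_0)$. Also, $Q\to0$ if $a\uparrow\pi_0$ while $b$ converges in $(\pi_0,1)$.*

*Proof.* The first two formulas follow from the renewal reward theorem. The third holds because $\langle p\rangle=\pi_0$ and $y<1$ only at $p=a$.

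In the first limit, $T(b)\to\infty$ while $\tau_3$ stays bounded, so $Y\to1$. In the second, $\tau_3\to\infty$ and $z(a)\to0$ while $T(b)+\tau_2$ stays bounded, so $Y\to0$. □

Define

$$u(p):=(p-\pi_1)^{-2-\eta}(\pi_2-p)^{\eta-1},\qquad G(a):=\frac{c\rho(\pi_0-a)^2}{\lambda a^2(1-a)}.$$

Then $\psi=p^2(1-p)u$ and $fu=-\lambda(p-\pi_1)^{-1-\eta}(\pi_2-p)^\eta$. Differentiating the latter gives

$$(fu)'=\lambda(\pi_1+\pi_2-p)\,u=(\rho+\lambda(1-p))\,u. \tag{9}$$

**Lemma 4.** *(i) $\psi'<0$ on $(\pi_1,1)$, and $\psi\to\infty$ as $p\downarrow\pi_1$.*

*(ii) $\chi$ is continuous on $[\pi_0,1]$, and $\chi'<0$ in the interior. Also $\chi(1)=0$ and $c\chi(\pi_0)=\theta k\psi(\pi_0)$.*

*(iii) $G$ is strictly decreasing on $(0,\pi_0]$.*

*Proof.* (i) By (9), $u'/u=(2\rho+\lambda(2-3p))/f$. Hence

$$\frac{\psi'}{\psi}=\frac{(2-3p)h+2\rho p(1-p)}{p(1-p)f}=\frac{\rho\,[\pi_0(1-p)(2-p)+(1-\pi_0)p^2]}{p(1-p)f}<0.$$

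The limit is clear from the definition.

(ii) The function $\chi$ is a product of three positive factors with negative derivatives, and

$$\int_b^1T(p)\,dp=\frac{1-b}{\rho}-(b-\pi_0)T(b)=\frac{b-\pi_0}{\rho}\int_b^1\frac{1-p}{(p-\pi_0)^2}\,dp. \tag{10}$$

Since $|f(\pi_0)|=\lambda\pi_0(1-\pi_0)$, we get $\chi(\pi_0)=\pi_0(1-\pi_0)^2u(\pi_0)/\rho=\psi(\pi_0)(1-\pi_0)/\rho_L$.

(iii) The logarithmic derivative is $-2/(\pi_0-a)-2/a+1/(1-a)<0$. □

### A.2 Solution of the HJB Equation

Let $\kappa(a,b):=c\chi(b)/\psi(a)$.

**Lemma 5.** *For every $(a,b)\in\mathcal R$ and every plan,*

$$\mu(a,b)\,Q-cY-\kappa(a,b)\,A\le G(a),$$

*with equality for the $(a,b)$-cycle.*

*Proof.* Write $\mu$, $\kappa$, and $g$ for $\mu(a,b)$, $\kappa(a,b)$, and $G(a)$. I construct a $C^1$ function $v$ on $[0,1]$ such that

$$h(p)v'(p)+\max\{0,\ \mu p-c,\ \mu p-c+\lambda p(I(p)-\kappa)\}=g, \tag{11}$$

where $I(p):=v(1)-v(p)-(1-p)v'(p)$. The three entries correspond to no patrol, announced patrol, and sting. The boundary condition at $a$ is the undiscounted analogue of CKM's (2023) Lemma 7.

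**Step 1: Construction.** On $[a,b]$, put

$$w(p):=\frac{c\,u(p)}{\lambda\psi(a)},\qquad j(p):=\int_p^b(1-q)w(q)\,dq.$$

The definitions give

$$\mu+\lambda j(a)=c/a,\qquad \lambda a(1-a)w(a)=c/a,\qquad h(a)^2w(a)=\rho g. \tag{12}$$

Since $0<\psi(p)<\psi(a)$ on $(a,b]$, we also have

$$c/b<\mu<c/a. \tag{13}$$

Define $v$, up to a constant, by

$$v'(p):=\begin{cases} g/h(p)& p\le a,\\ g/h(a)+\int_a^pw(q)\,dq& a\le p\le b,\\ (g+c-\mu p)/h(p)& p>b.\end{cases}$$

**Step 2: The sting region.** On $[a,b]$, let $Z:=hv'+\mu p-c+\lambda pj-g$. Then

$$Z'=-\rho v'+fw+\mu+\lambda j,\qquad Z''=(fw)'-(\rho+\lambda(1-p))w.$$

By (9), $Z''=0$. By (12), $Z(a)=Z'(a)=0$. Hence $Z\equiv0$.

**Step 3: The upper cutoff.** Because $j(b)=0$, the equality $Z(b)=0$ says that $v'$ is continuous at $b$. The equality $Z'(b)=0$ says that $\rho v'(b)-\mu=f(b)w(b)$.

On $[b,1]$, we have $\rho v'(p)-\mu=-\gamma/(p-\pi_0)$, where $\gamma:=g+c-\mu\pi_0$. Therefore

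$$\gamma=(b-\pi_0)|f(b)|w(b)>0,\qquad v''(p)=\frac{\gamma}{\rho(p-\pi_0)^2}\quad\text{for }p>b.$$

Since $v'$ is continuous and piecewise smooth, $I(p)=\int_p^1(1-q)v''(q)\,dq$. Using (10),

$$I(b)=|f(b)|\,w(b)\int_b^1T(p)\,dp=\frac{c\chi(b)}{\psi(a)}=\kappa.$$

Thus $I-\kappa=j\ge0$ on $[a,b]$, and $I-\kappa<0$ on $(b,1]$.

**Step 4: The maximizing action.** On $(b,1]$, the second entry in (11) is positive by (13), and it exceeds the third by Step 3. The definition of $v'$ then gives (11).

For $p\in(0,b]$, write the third entry as $pB(p)$, where $B(p):=\mu-c/p+\lambda(I(p)-\kappa)$. By (12), $B(a)=0$. Moreover,

$$B'(p)=\frac c{p^2}-\lambda(1-p)v''(p)=\frac{c}{p^2}\times\begin{cases}1-G(a)/G(p)& 0<p<a,\\ 1-\psi(p)/\psi(a)& a<p<b.\end{cases}$$

Both expressions are positive by Lemma 4.

On $[a,b]$, the third entry is therefore nonnegative, and it is at least the second by Step 3. Step 2 then gives (11). On $[0,a)$, the third entry is negative, and so is the second by (13). There $hv'=g$, so (11) holds again. At $p=a$, the first and third entries are both maximal.

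**Step 5: Verification.** Under any plan, (2) shows that the expected rate of change of $v(p_t)$ is $hv'+\lambda psI$. Its long-run average is zero because $v$ is bounded. Hence

$$\mu Q-cY-\kappa A=\big\langle hv'+(y-s)(\mu p-c)+s\,[\mu p-c+\lambda p(I-\kappa)]\big\rangle\le g,$$

by (11). The cycle puts weight only on maximal entries, so it attains equality. □

### A.3 Existence and Uniqueness

**Step 1: Case 1.** Take $\mu=\min\{c/\pi_0,\lambda/\hat y\}$ in (5). By Lemma 2,

$$\mathcal L\ge\min\{c\hat y,\lambda\pi_0\}+(1-\theta)kA.$$

This proves Case 1. From now on, assume $\theta>1$.

**Step 2: The curve $\kappa=k$.** By Lemma 4, there is a unique $\bar b\in(\pi_0,1)$ with $c\chi(\bar b)=k\psi(\pi_0)$. For $b\in[\pi_0,\bar b]$, the equation $k\psi(a)=c\chi(b)$ defines a continuous, strictly increasing function $a(b)\in(\pi_1,\pi_0]$, with $a(\bar b)=\pi_0$.

Lemma 4 also gives the signs

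$$\mu_a=\frac{c\psi'(a)}{\psi(a)^2}\int_a^b\frac{\psi(p)}{p^2}\,dp<0,\qquad\mu_b<0,\qquad\kappa_a>0,\qquad\kappa_b<0. \tag{14}$$

So $\mu(a(b),b)$ decreases to $\bar\mu:=\mu(\pi_0,\bar b)$ as $b\uparrow\bar b$. The bounds (13) remain valid at $a=\pi_0$, so $c<\bar\mu<c/\pi_0$.

**Step 3: If $\lambda\le\hat y\bar\mu$, abandonment is optimal.** For each $b\in(\pi_0,\bar b)$, we have $\lambda/\hat y\le\mu(a(b),b)$. Lemma 5 then gives $(\lambda/\hat y)Q-cY-kA\le G(a(b))$ for every plan. The right side tends to zero as $b\uparrow\bar b$. So (5) with $\mu=\lambda/\hat y$ gives $\mathcal L\ge\lambda\pi_0$.

**Step 4: If $\lambda>\hat y\bar\mu$, then (6) has a solution, and every solution is optimal.** Along the curve, the maximum in (6) is continuous. By Lemma 3, it exceeds 1 for $b$ near $\pi_0$, and it tends to $\hat y\bar\mu/\lambda<1$ as $b\uparrow\bar b$. Hence a solution exists.

At any solution, $Q\le\hat y\pi_0$ and $\mu\le\lambda/\hat y$, with at least one equality. By Lemmas 1 and 5, the cycle's loss is

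$$cY+kA+\frac\lambda{\hat y}(\hat y\pi_0-Q)=cY+kA+\mu(\hat y\pi_0-Q)=\mu\hat y\pi_0-G(a).$$

By (5) and Lemma 5, no obedient policy does better.

**Step 5: Uniqueness.** Fix a solution $(a,b)$ of (6), and let

$$\Phi(\mu,\kappa):=\sup_{\text{plans}}\,(\mu Q-cY-\kappa A).$$

By (14), the map $(a,b)\mapsto(\mu,\kappa)$ has Jacobian determinant $\mu_a\kappa_b-\mu_b\kappa_a>0$. Lemma 5 and the inverse function theorem show that $\Phi$ is differentiable at $(\mu(a,b),k)$.

By (5) and Step 4, every optimal policy attains the supremum at that point. Its vector $(Q,-A)$ is thus a subgradient of $\Phi$, and so equals the gradient. The value of $\Phi$ then determines $Y$, and the minimal loss determines $D$. These four numbers are those of the cycle, so $A>0$ and $D\ge kA>0$.

Finally, (8) gives $a=(\pi_0-Q)/(1-Y)$, and the first equation of (6) determines $b$. The solution of (6) is therefore unique.

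**Step 6: The threshold.** By Steps 3–5, abandonment is optimal exactly on the set $S:=\{\lambda>0:\lambda\le\hat y\bar\mu(\lambda)\}$. The roots $\pi_1,\pi_2$ are continuous in $\lambda$, and hence so are $\bar b$ and $\bar\mu$. Since $c<\bar\mu<c/\pi_0$, the set $S$ is closed in $(0,\infty)$, contains a neighborhood of $c\hat y$, and lies below $c\hat y/\pi_0$.

If $\lambda\notin S$, the optimal cycle strictly beats abandonment. That is, $\lambda Q/\hat y>cY+kA$ with $Q\le\hat y\pi_0$. For $\lambda'>\lambda$, multiplying $s_t$ by $\lambda/\lambda'$ reproduces the same $(Y,Q,A)$, so $\lambda'\notin S$. Hence $S=(0,\Lambda_0]$ for some $\Lambda_0\in(c\hat y,c\hat y/\pi_0)$. □

## B Proof of Proposition 1

The function $M/m-T$ has derivative $-Mm'/m^2>0$. It rises from 0 to $(1-\pi_0)/\rho_L=\theta k/c$, so (7) has a unique solution. Let $F(T):=(cT+k)/M(T)$. Its derivative has the sign of $c(M/m-T)-k$. Thus $F$ strictly decreases up to $T^*$ and strictly increases afterward, and $F(T^*)=c/m(T^*)$.

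**Step 1: Upper bound.** Fix $b=m(T^*)$. As $\lambda\to\infty$, we have $\pi_1\to0$, $\pi_2\to1$, and $\eta\to0$. Uniformly for $a$ in compact subsets of $(0,\pi_0)$, it follows that $\tau_2\to0$, $z(a)\to0$, and $\tau_3\to(1-b)/h(a)$. By (8),

$$\frac YA\to T^*,\qquad \frac QA\to\pi_0T^*+\frac{1-b}\rho=M(T^*),\qquad Q\to\frac{M(T^*)}{T^*+(1-b)/h(a)}.$$

The last expression falls from $\pi_0$ to 0 as $a$ runs from 0 to $\pi_0$. For large $\lambda$, some $a$ in a fixed compact subinterval therefore gives $Q=\hat y\pi_0$. The loss of that cycle is $cY+kA\to\hat y\pi_0F(T^*)$.

**Step 2: Lower bound.** Take an optimal policy with $\lambda>\Lambda_0$, and set $T:=Y/A$. Lemma 2 with $\mu=c/m(T)$ gives $\mu Q-cY\le A(\mu M(T)-cT)$. That is, $Q\le AM(T)$. Hence

$$\mathcal L\ge cY+kA=A(cT+k)\ge QF(T)\ge QF(T^*). \tag{15}$$

By Theorem 1 and (4), $0\le\lambda(\pi_0-Q/\hat y)\le\mathcal L\le c\hat y$. So $Q\to\hat y\pi_0$.

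By Step 1, every term in (15) converges to $\hat y\pi_0F(T^*)$. It follows that $T\to T^*$, that $A\to\hat y\pi_0/M(T^*)$, and that $D-kA=\mathcal L-cY-kA\to0$. □

## C Analysis for Section 4

### C.1 Proof of Proposition 3

Given $x,\zeta\in(0,1)$, let $a\in(0,\pi_0)$ solve $h(a)=\lambda x\zeta\,a(1-a)$. Let the PM choose $y=1$ above $a$ and $y=\zeta$ at $a$. Beliefs follow (2) with $s=xy$.

Let $x\to0$, with $\zeta$ in a compact subset of $(0,1)$. Then $a\to\pi_0$. For small $x$, the drift above $a$ is at most

$$-\lambda x(1-\zeta)a(1-a)-\rho(p-a)/2.$$

The descent from 1 to $a$ therefore takes time $O(\log(1/x))$. Arrests occur at rate at most $\lambda x$, so the share of time spent above $a$ vanishes. Thus $Q\to\zeta\pi_0$, uniformly in $\zeta$.

By continuity, we can choose $\zeta(x)\to\hat y$ such that $Q=\hat y\pi_0$. Criminals are then indifferent, so $x$ is an equilibrium response. The identity $\pi_0-Q=a(1-Y)$ gives

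$$Y=\hat y-(1-\hat y)\frac{\pi_0-a}{a}=\hat y-(1-\hat y)\frac{\lambda x\zeta(1-a)}{\rho}.$$

Since $D=\lambda x\pi_0(1-\hat y)$,

$$\mathcal L=c\hat y-\frac{\lambda x(1-\hat y)}{\rho}\,\big[c\zeta(1-a)-\rho_L\big].$$

The bracket tends to $\rho_L[(1-\hat y)\theta-1]>0$. □

### C.2 Proof of Proposition 4

The calculation in Lemma 1 shows that obedience at an instant means $n\ge ks+(1-y/\hat y)^+$. Since $n\le1-s$, this implies $s\le\hat y$. Put

$$y':=\min\{y/\hat y,1\},\qquad s':=s/\hat y,\qquad c':=c\hat y,\qquad\lambda':=\lambda\hat y.$$

Then $(y',s')$ is a plan for the model with parameters $(c',\lambda')$, and it generates the same beliefs. That model has index $\hat y\theta$. The flow loss satisfies

$$cy+\lambda pn\ge c'y'+k\lambda'ps'+\lambda p(1-y').$$

Averaging, along a subsequence of horizons if necessary,

$$\mathcal L\ge\lambda\pi_0-(\lambda Q'-c'Y'-kA'). \tag{16}$$

Conversely, any primed plan attains equality in (16) through $y=\hat yy'$, $s=\hat ys'$, and $n=ks+1-y'\le1-y$.

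Suppose $\hat y\theta\le1$. Apply Lemma 2 to the primed model with $\mu=\min\{\lambda,c'/\pi_0\}$. Since $Q'\le\pi_0$, the term in parentheses in (16) is at most $(\lambda-\mu)\pi_0$. Hence $\mathcal L\ge\min\{\lambda\pi_0,c\hat y\}$. Eradication and abandonment remain obedient, so the bound is attained.

Suppose $\hat y\theta>1$ and $\lambda=c'/\pi_0$. By Step 2 of Appendix A.3, the primed model has a cycle with $\kappa=k$ and $\mu<c'/\pi_0$. For that cycle, Lemma 5 shows that the term in parentheses is at least $G(a)>0$. Hence $\mathcal L<\lambda\pi_0=c\hat y$. For fixed $(a,b)$, the averages in (8) are continuous in $\lambda$, so the strict improvement persists nearby. □

### C.3 Proof of Proposition 5

Let $C:=\langle\lambda(X)y\rangle$. Lemma 1 holds with $\lambda Q$ replaced by $C$ and $\lambda\pi_0$ by $\bar\lambda$.

**Part (i).** Let the PM set $y=s=\varepsilon$ until an arrest, run a crackdown of length $t_0/\varepsilon$, and repeat. Let $\Omega$ be the generator of $X$, let $\nu$ be its stationary row vector, and let $\Delta$ be the diagonal matrix of opportunity rates. Define

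$$W_\varepsilon:=\varepsilon(\varepsilon\Delta-\Omega)^{-1}.$$

The row sums of $W_\varepsilon$ are $\varepsilon$ times the expected waits for an arrest. The rows of $W_\varepsilon\Delta$ are the distributions of the state at that arrest.

By irreducibility, the expected waits are $O(1/\varepsilon)$, so $W_\varepsilon$ is bounded. Any limit point $W$ as $\varepsilon\to0$ satisfies $\Omega W=W\Omega=0$ and $W\Delta\mathbf 1=\mathbf 1$. Thus $W_\varepsilon\to\mathbf 1\nu/\bar\lambda$. From any starting state, the expected wait is asymptotic to $1/(\varepsilon\bar\lambda)$, and the state at the arrest has limiting distribution $\nu\Delta/\bar\lambda$.

The chain mixes exponentially, so the expected integral of $\lambda(X)-\bar\lambda$ over a crackdown tends to $\bar\lambda\Gamma$. The states at successive arrests form a finite Markov chain with positive transition probabilities on $\{\lambda(\cdot)>0\}$. Long-run averages therefore exist and are continuous in $t_0$. Uniformly for $t_0$ in compact subsets of $(0,\infty)$,

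$$A\to0,\qquad Y\to\frac{t_0\bar\lambda}{1+t_0\bar\lambda},\qquad C-\bar\lambda Y=A\,(\bar\lambda\Gamma+o(1)).$$

For small $\varepsilon$, choose $t_0$ so that $C=\hat y\bar\lambda$. Since $A>0$, Lemma 1 gives

$$\mathcal L=cY+kA=c\hat y-A\,(c\Gamma-k+o(1))<c\hat y.$$

**Part (ii).** Necessity follows from Part (i) and the option to abandon. For sufficiency, let $\ell_t$ be the posterior mean of $\lambda(X_t)$, and put $V(\ell):=(\ell-\lambda_L)(\lambda_H-\ell)$. Then $\Gamma=V(\bar\lambda)/(\rho\bar\lambda^2)$.

Between arrests, $\dot\ell=-\rho(\ell-\bar\lambda)-sV(\ell)$. Arrests have intensity $s\ell$ and move $\ell$ to

$$\ell+V(\ell)/\ell=\lambda_L+\lambda_H-\lambda_L\lambda_H/\ell,$$

which is nondecreasing in $\ell$.

Consider the bounded process $(\ell_t-\bar\lambda)^+$. When $\ell>\bar\lambda$, its expected rate of change is $-\rho(\ell-\bar\lambda)$. At almost every time with $\ell\le\bar\lambda$, its drift is zero, and an arrest raises it by at most $V(\bar\lambda)/\bar\lambda$. Averaging, and using $(\ell-\bar\lambda)y\le(\ell-\bar\lambda)^+$, gives

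$$C-\bar\lambda Y\le\frac{A\,V(\bar\lambda)}{\rho\bar\lambda}=\bar\lambda\Gamma A.$$

Since $c/\bar\lambda\le1/\hat y$, Lemma 1 now yields

$$\mathcal L\ge cY+kA+\frac{c}{\bar\lambda}(\hat y\bar\lambda-C)\ge c\hat y+(k-c\Gamma)A\ge c\hat y.\qquad\square$$
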